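\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\xinit}{x^{\mathrm{init}}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\bf Self-Distillation Needs a Log-Determinant\\ of Generations to Remove SGD Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safaryan, Peste and Alistarh showed that self-distillation lowers the noise floor of constant-step SGD, and that with a full-gradient correction it reaches accuracy $\epsilon$ in $\cO(\log(1/\epsilon))$ generations. We determine how far the uncorrected method can go. Each generation may train $n$ students, any earlier student may be a teacher, and all teachers and weights may be chosen adaptively with knowledge of the optimum. Up to absolute constants, the optimal number of generations is
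\[
1+\frac1\ell\log\det\Big(I+\frac{\ell S}{\epsilon}\Big),\qquad \ell=1+\log n,
\]
where $S$ is an explicit matrix whose trace is the noise floor of SGD. The formula holds instance by instance. We prove it for every accuracy and every step size up to the inverse smoothness in Gaussian linear regression with normalized features. For small step sizes, we prove it on every strongly quasi-convex problem with expected smoothness that has a Hessian at its optimum. In high dimension, no choice of teachers and weights avoids an exponential gap to the corrected method.
\end{abstract}

\section{Introduction}

In knowledge distillation \cite{hinton}, a student model is fitted to a mixture of the true labels and a teacher's predictions. When the two models have the same architecture, the procedure can be repeated, with each generation of students teaching the next \cite{furlanello}.

Safaryan, Peste and Alistarh \cite{spa} explained what this does to stochastic gradient descent (SGD). With constant step size $\gamma$, SGD stalls at an error proportional to $\gamma\sigma_*^2$, where $\sigma_*^2$ is the gradient variance at the optimum. They proved that a good teacher and a tuned distillation weight lower this floor, an effect they call \emph{partial variance reduction}. They attribute the remaining error to the bias of the distillation gradient. Cancelling the bias with a full gradient gives SVRG \cite{svrg}, for which $\cO(\log(1/\epsilon))$ generations suffice.

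These are upper bounds, and they leave open how much the uncorrected method could achieve. One could vary the weight between generations, try many weights or seeds, and keep the most promising checkpoint as the next teacher. Statistical lower bounds do not limit such schemes. Indeed, the weight analyzed in \cite{spa} is already computed from the optimum $x^*$, so a lower bound that covers it must hold against someone who knows the answer.

\subsection{Contributions}

We find the optimal number of generations for this whole family of schemes. The upper and lower bounds agree up to absolute constants, simultaneously in the accuracy, the number of students per generation and the entire spectrum of the noise. The constants involve neither the dimension nor a condition number. To our knowledge, this is the first lower bound on the number of generations for the iteration of \cite{spa}.

The main difficulty is that a strategy makes real-valued decisions using $x^*$, so its possible behaviors cannot be counted. We handle this with a mixture of Gaussian kernels whose mixing measure is invariant under every distillation step with nonzero weight.

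\subsection{Results Overview}

The stationary excess loss of SGD splits into contributions $s_1\ge\dots\ge s_d$ from independent directions. These are the eigenvalues of $S$, and $v=\sum_is_i$ is the noise floor. When the Hessian commutes with the gradient covariance $\Sigma$, we have $S\approx\gamma\Sigma/4$.

A schedule fixed in advance needs $v/\epsilon=\sum_i s_i/\epsilon$ generations to reach expected excess loss $\epsilon$. With one student per generation, the best adaptive strategy needs
\[
\Theta\Big(1+\sum_i\log\Big(1+\frac{s_i}{\epsilon}\Big)\Big).
\]
Thus a direction whose noise exceeds $\epsilon$ has logarithmic cost, while the other directions still cost their full variance. The table gives three examples with $\epsilon\le v/2$. In the last two rows $d$ is large, and in the second the constants depend on $\alpha>1$.

\begin{center}
\begin{tabular}{ll}
\toprule
Spectrum & Optimal number of generations\\
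\midrule
$s_i=v/d$ & $\Theta\big(d\log(1+v/(d\epsilon))\big)$\\
$s_i\propto i^{-\alpha}$ & $\Theta\big((v/\epsilon)^{1/\alpha}\big)$\\
$s_i\propto e^{-i}$ & $\Theta\big(\log^2(v/\epsilon)\big)$\\
\bottomrule
\end{tabular}
\end{center}

Training $n$ students per generation saves at most a factor of order $1+\log n$. It saves only a constant factor when $s_1(1+\log n)\le\epsilon$.

\section{Related Work}

The closest work is \cite{spa}, whose iteration and assumptions we adopt. Later studies of distillation under SGD treat Bayesian teachers \cite{morad} and the asymptotic efficiency gained from an optimal teacher \cite{xie}. There the teacher is given, whereas our teachers must be produced by the same noisy procedure.

Repeated self-distillation has mostly been studied with exactly solved ridge or kernel problems. Mobahi et al.\ \cite{mobahi} showed that it amplifies regularization, and Das and Sanghavi \cite{das} studied its effect on label noise. Pareek et al.\ \cite{pareek} showed that repetition can improve the risk by a factor of the dimension, and gave a lower bound for a family of linear estimators. Recent papers optimize the weights \cite{dang} and prove optimality among spectral shrinkage rules \cite{lecoiu}. These results concern statistical risk, and optimization noise is absent from them.

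Our proofs connect distillation to randomized direct search. For isotropic sampling, J\"agersk\"upper \cite{jag} proved that order $d$ steps are needed to halve the distance to a target. Akimoto et al.\ \cite{akimoto} obtained the hitting time $\Theta(d\log(1/\epsilon))$ for an accept-or-reject method on the sphere function. On general quadratics, Morinaga et al.\ \cite{morinaga} gave upper and lower asymptotic rates that differ by condition-number factors. Counting arguments bound the gain from large populations for comparison-based methods \cite{fournier}. These works anticipate the term $d\log(1/\epsilon)$ and the role of $\log n$. They do not give the dependence on the spectrum. Their lower bounds also do not apply here, because distillation pulls toward the optimum and can halve the loss in one generation in any dimension.

Several ingredients are borrowed. The Gaussian limit of small-step SGD is classical \cite{pflug}. Integrating a family of test functions is Robbins' method of mixtures \cite{robbins}. Our upper bound combines an accept-or-reject search step, rejection sampling, and an allocation across directions modeled on reverse water-filling \cite{cover}.

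\section{Repeated Self-Distillation}\label{sec:model}

\subsection{Background}

We minimize $f(x)=\E[f_\xi(x)]$ over $\R^d$, with minimizer $x^*$ and minimum $f^*$. Finite sums are a special case. A student with teacher $\theta$ and weight $\lambda\in[0,1]$ is trained on i.i.d.\ samples $\xi_t$ by
\begin{equation}\label{eq:kd}
x^{t+1}=x^t-\gamma\big(\nabla f_{\xi_t}(x^t)-\lambda\nabla f_{\xi_t}(\theta)\big).
\end{equation}
As shown in \cite{spa}, this is exactly SGD on the distillation loss for linear regression and linear soft-max classifiers. We write $\Sigma$ for the covariance of $\nabla f_\xi(x^*)$, and put $\sigma_*^2=\tr\Sigma$ and $H=\nabla^2f(x^*)$. Logarithms are natural.

\subsection{Strategies}

Fix the step size $\gamma$, an initial point $\xinit$, a width $n\ge1$ and a minimum training length $\tau$. Before each generation, a \emph{strategy} specifies $n$ runs of \eqref{eq:kd}. For each run it chooses
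\begin{itemize}
\item a teacher, which is any student of an earlier generation, and a weight $\lambda\in[0,1]$;
\item a starting point, which is $\xinit$ or an earlier student, and a length of at least $\tau$.
\end{itemize}
The last iterates of the runs are the new students. The first generation has no teachers and uses $\lambda=0$.

Each generation draws fresh samples, but its runs may share them. The model therefore includes a sweep over $n$ weights, a comparison of $n$ seeds, and a choice among $n$ late checkpoints of one run. A strategy may be randomized. It knows the problem, $x^*$ and all past randomness.

The \emph{generation complexity} $M_n(\epsilon)$ is the least $m\ge1$ for which some strategy produces, within $m$ generations and with probability at least $1/2$, a student satisfying $f(x)-f^*\le\epsilon$.

\subsection{The Student's Error}

We use the rescaled errors $w=(x-x^*)/\sqrt\gamma$ for a student and $\vartheta=(\theta-x^*)/\sqrt\gamma$ for its teacher. When there is no teacher we put $\vartheta=0$.

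\medskip\noindent$\bullet$ {\bf Linear regression.} Consider
\begin{equation}\label{eq:lr}
f_\xi(x)=\tfrac12\|X_\xi x-y_\xi\|^2,\qquad y_\xi=X_\xi x^*+\varsigma g_\xi,\qquad X_\xi X_\xi^\top=\cL I,
\end{equation}
where $g_\xi$ is standard Gaussian and independent of $X_\xi$. Put $H_\xi=X_\xi^\top X_\xi$, and assume $H=\E H_\xi\succeq\mu I$ with $\mu>0$. Then $\Sigma=\varsigma^2H$. If $X_\xi$ has one row, this is regression on features of constant norm, with an otherwise arbitrary distribution.

\begin{prop}\label{prop:lr}
In problem \eqref{eq:lr}, let $\gamma\le1/\cL$ and $C=\frac{\varsigma^2}{2-\gamma\cL}I$. For a run of length $t$ there is $Z\sim\cN(0,I)$, determined by the run's samples and independent auxiliary randomness, such that
\[
\E\|w^t-\lambda\vartheta-(1-\lambda)C^{1/2}Z\|\le(1-\gamma\mu)^{t/2}\big(\|w^0\|+\|\vartheta\|+\sqrt{\tr C}\big).
\]
\end{prop}

\begin{proof}
Draw $z^0\sim\cN(0,C)$ independently, and let
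\[
z^{t+1}=(I-\gamma H_{\xi_t})z^t+\sqrt\gamma\,\varsigma X_{\xi_t}^\top g_{\xi_t}.
\]
Since $H_\xi^2=\cL H_\xi$, we have $(I-\gamma H_\xi)^2=I-\gamma(2-\gamma\cL)H_\xi$. Hence $C(I-\gamma H_\xi)^2+\gamma\varsigma^2H_\xi=C$ for every value of $X_\xi$. By induction, $z^t\sim\cN(0,C)$.

By \eqref{eq:kd}, the difference $e^t=w^t-\lambda\vartheta-(1-\lambda)z^t$ satisfies $e^{t+1}=(I-\gamma H_{\xi_t})e^t$. As $\E(I-\gamma H_\xi)^2\preceq(1-\gamma\mu)I$, we get $\E\|e^t\|^2\le(1-\gamma\mu)^t\E\|e^0\|^2$. Define $Z$ by $z^t=C^{1/2}Z$.
\end{proof}

\noindent$\bullet$ {\bf The Gaussian recursion.} Dropping the remainder and whitening leads to
\begin{equation}\label{eq:rec}
w=\lambda\vartheta+(1-\lambda)Z.
\end{equation}
Formally, there is a filtration $(\cF_j)$, and generation $j$ consists of $n$ students of the form \eqref{eq:rec}, all $\cF_j$-measurable. For each of them, $(\lambda,\vartheta)$ is $\cF_{j-1}$-measurable, $\vartheta$ is an earlier student, and $Z$ is standard Gaussian given $\cF_{j-1}$. Generation $1$ has $\lambda=0$. The excess loss becomes $w^\top Sw$, where
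\begin{equation}\label{eq:S}
S=\tfrac\gamma2\,C^{1/2}HC^{1/2},\qquad v=\tr S .
\end{equation}

\noindent$\bullet$ {\bf Fixed schedules.} In \eqref{eq:rec}, a teacher with excess loss $\Delta$ gives a student with expected excess loss
\begin{equation}\label{eq:harm}
\lambda^2\Delta+(1-\lambda)^2v\ge(1/\Delta+1/v)^{-1}.
\end{equation}
This is the Cauchy--Schwarz inequality, with equality at $\lambda=v/(v+\Delta)$. One generation therefore improves on the better of the teacher and plain SGD by at most a factor of two.

If all choices are fixed in advance, a student of generation $m$ is a fixed convex combination of at most $m$ independent Gaussians. Its expected excess loss is at least $v/m$. A chain with $\lambda=1-1/j$ in generation $j$ attains this value. Any further gain must come from adaptivity.

\section{Generation Complexity of Self-Distillation}\label{sec:main}

\subsection{Optimization setup and assumptions}

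Stochastic gradients are unbiased and $\sigma_*^2<\infty$. The first two assumptions are those of \cite[Theorem 1]{spa}.

\begin{assumption}[Strong quasi-convexity]\label{as:1}
For some $\mu>0$ and all $x$,
\[
\langle\nabla f(x),x-x^*\rangle\ge f(x)-f^*+\tfrac\mu2\|x-x^*\|^2.
\]
\end{assumption}

\begin{assumption}[Expected smoothness]\label{as:2}
For all $x$,
\[
\E\|\nabla f_\xi(x)-\nabla f_\xi(x^*)\|^2\le2\cL(f(x)-f^*).
\]
\end{assumption}

\begin{assumption}\label{as:3}
The function $f$ is twice differentiable at $x^*$.
\end{assumption}

Problem \eqref{eq:lr} satisfies all three. In general, expanding Assumption~\ref{as:1} at $x^*$ gives $H\succeq\mu I$. The Lyapunov equation
\begin{equation}\label{eq:lyap}
HC+CH=\Sigma
\end{equation}
then has a unique solution, and $C\succeq0$.

\subsection{Matching Upper and Lower Bounds}

For a matrix $A\succeq0$, define
\[
G_n(A)=\frac1\ell\log\det(I+\ell A),\qquad \ell=1+\log n.
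\]
Below, $c_0$ is an absolute constant. The proof gives $c_0=28000$.

\begin{theorem}[Linear regression; see Appendix~\ref{app:transfer}]\label{thm:lr}
In problem \eqref{eq:lr}, let $\gamma\le1/\cL$ and $S=\gamma\Sigma/(4-2\gamma\cL)$. For every $n\ge1$, $\epsilon>0$ and $\xinit$, and all sufficiently large $\tau$,
\begin{equation}\label{eq:main}
\tfrac1{80}\,G_n(S/\epsilon)\;\le\;M_n(\epsilon)\;\le\;c_0\big(1+G_n(S/\epsilon)\big).
\end{equation}
\end{theorem}

\begin{theorem}[General losses; see Appendix~\ref{app:transfer}]\label{thm:gen}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, and define $S$ by \eqref{eq:S} and \eqref{eq:lyap}, so that $\tr S=\gamma\sigma_*^2/4$. Fix $n\ge1$, $\bar\epsilon>0$ and $\xinit$. Then \eqref{eq:main} holds with $\epsilon=\gamma\bar\epsilon$, for all sufficiently small $\gamma$ and all
\[
\tau\ge2\Big\lceil\frac{2}{\gamma\mu}\log\frac1\gamma\Big\rceil.
\]
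\end{theorem}

In Theorem~\ref{thm:gen}, the target is an arbitrary fixed fraction of the noise floor, and $S/\epsilon$ does not depend on $\gamma$. Both theorems follow from a non-asymptotic result about the recursion.

\begin{theorem}[See Appendices~\ref{app:lower} and~\ref{app:upper}]\label{thm:rec}
Let $A\succeq0$, and call a student of \eqref{eq:rec} \emph{successful} if $w^\top Aw\le1$.
\begin{enumerate}
\item[(a)] Under any strategy, the probability of a success within $m\ge1$ generations is at most
\[
\exp\Big(-\frac{\ell}{14}\big(G_n(A)-30m\big)\Big).
\]
This holds for arbitrary real weights and arbitrary dependence within a generation.
\item[(b)] Some strategy with independent noises and weights in $[0,1]$ has a success within $14000(1+G_n(A))$ generations, with probability at least $5/8$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof overview]
The argument has three parts.

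\emph{Part 1 (An invariant mixture).} We test a student against Gaussian kernels indexed by a scale $p$ and a smoothing time $t$. Averaging over a distillation step sends each kernel to another one, and the induced map on $(p,t)$ preserves the measure $dp\,dt/|p|$ for every $\lambda\ne0$. We integrate the kernels over a parabolic region. A step moves each point of the region either into a slightly wider region or to $t>1$, where the kernel is at most $\det(I+\ell A)^{-1/2}$. The resulting potential, summed over all students, grows in expectation by at most a factor $1+n$ per generation.

\emph{Part 2 (Averaging, then selection).} The strategy first averages. It then runs an accept-or-reject search on the noisy directions, releasing each direction once its error is small enough. The step lengths are deterministic, so one generation of width $n$ can simulate order $\ell$ search steps by rejection sampling.

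\emph{Part 3 (Back to SGD).} Every run of \eqref{eq:kd} can be coupled with one step of \eqref{eq:rec}, uniformly over teachers and weights. Since $\lambda\le1$, the coupling errors at worst add up over generations.
\end{proof}

\noindent$\bullet$ {\bf Structure of the bound.} A direction with $s_i\ll\epsilon/\ell$ contributes about $s_i/\epsilon$, as under a fixed schedule. A direction with $s_i\gg\epsilon/\ell$ contributes about $\ell^{-1}\log(\ell s_i/\epsilon)$. For a flat spectrum, the best accuracy is of order $v/m$ for the first $d/\ell$ generations. After that it improves by a constant factor every $\Theta(d/\ell)$ generations, provided $d\ge\ell$.

\medskip\noindent$\bullet$ {\bf The role of the Hessian.} In Theorem~\ref{thm:gen}, $S=\gamma\Sigma/4$ if $H$ and $\Sigma$ commute. In all cases $G_n(S/\epsilon)\ge G_n(\gamma\Sigma/(4\epsilon))$; see Appendix~\ref{app:basic}. The gradient covariance alone therefore gives a lower bound, whatever the curvature.

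\medskip\noindent$\bullet$ {\bf Choice of the weight.} The weight that is best for one generation has $1-\lambda\approx\Delta/v$ for a good teacher, by \eqref{eq:harm}. This is quadratic in the teacher's distance to $x^*$. In its selection phase, our strategy takes $1-\lambda$ roughly proportional to the current search radius. It keeps more noise so that there is more to select from.

\section{The Cost of Leaving the Bias Uncorrected}

The corrected iteration of \cite[Section 5]{spa} needs $\cO(\log(1/\epsilon))$ generations in any dimension. Without the correction, the worst case is exponentially larger, even for perfectly conditioned problems.

\begin{corollary}
For all $n\ge1$, $\gamma\in(0,1]$ and $\sigma_*,\epsilon>0$, there is a problem of the form \eqref{eq:lr} with $\mu=\cL=1$ and gradient variance $\sigma_*^2$ such that, for all sufficiently large $\tau$,
\[
M_n(\epsilon)\ge\frac{\gamma\sigma_*^2}{500\,\epsilon}.
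\]
\end{corollary}

\begin{proof}
Take $X_\xi=I_d$ and $\varsigma^2=\sigma_*^2/d$. Then $S=(v/d)I$, where $v=\gamma\sigma_*^2/(4-2\gamma)\ge\gamma\sigma_*^2/4$. Choose $d\ge\ell v/\epsilon$. Since $\log(1+x)\ge x\log2$ on $[0,1]$, we have $G_n(S/\epsilon)\ge(v/\epsilon)\log2$. Apply Theorem~\ref{thm:lr}.
\end{proof}

The required dimension grows only logarithmically in $n$. On these problems, a fixed schedule is within a constant factor of a strategy that knows $x^*$ and trains $\exp(\Theta(d\epsilon/v))$ students per generation.

\section{Discussion and Future Work}

How much variance repeated self-distillation can remove depends on the spectrum of the noise. If the noise lies in a few directions, well-chosen teachers give linear convergence with the biased update. If it is spread over many directions, no strategy improves the order of the $1/m$ rate, so the limitation observed in \cite{spa} belongs to the method itself.

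Two questions remain open. Can the upper bound be attained, for every spectrum, by a rule that only compares the losses of students? And does Theorem~\ref{thm:gen} have an analogue at a fixed step size as $\epsilon\to0$, where the non-Gaussian structure of the noise may matter?

\appendix
\part*{Appendix}

\section{Basic Facts and Inequalities}\label{app:basic}

\noindent$\bullet$ Since $1+2x\le(1+x)^2$, every $A\succeq0$ satisfies
\begin{equation}\label{eq:double}
G_n(2A)\le2G_n(A).
\end{equation}

\noindent$\bullet$ For $x\ge0$ we have $\log(1+x)-\log(1+x/2)\ge\frac{x}{2(1+x)}\ge\frac14\min(1,x)$. Telescoping gives
\begin{equation}\label{eq:dyadic}
\sum_{j\ge0}\min(1,2^{-j}x)\le4\log(1+x).
\end{equation}

\noindent$\bullet$ Oppenheim's inequality \cite[Section 7.8]{horn} states that $\det(K\circ M)\ge\det M$ if $K,M\succeq0$ and $K$ has unit diagonal. Here $\circ$ is the entrywise product. Work in an eigenbasis of $H$, with eigenvalues $h_i$, and let
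\[
K_{ij}=\frac{2\sqrt{h_ih_j}}{h_i+h_j}=2\int_0^\infty\sqrt{h_i}e^{-sh_i}\sqrt{h_j}e^{-sh_j}\,ds .
\]
This is a Gram matrix with unit diagonal. In Theorem~\ref{thm:gen}, $S$ has the same eigenvalues as $\frac\gamma2H^{1/2}CH^{1/2}=\frac\gamma4K\circ\Sigma$. Taking $M=I+t\gamma\Sigma/4$ gives $\det(I+tS)\ge\det(I+t\gamma\Sigma/4)$ for all $t\ge0$.

\medskip\noindent$\bullet$ We also need a small-ball estimate of Carbery--Wright type \cite{cw}, which has a direct proof.

\begin{lemma}\label{lem:ball}
If $Y$ is a Gaussian vector with any mean and $q=\E\|Y\|^2>0$, then $\E\|Y\|^{-1/2}\le2q^{-1/4}$.
\end{lemma}

\begin{proof}
After a rotation, the coordinates are independent with laws $\cN(a_i,\nu_i)$. Put $\nu=\sum_i\nu_i$. For $u>0$,
\[
\E e^{-u\|Y\|^2}=\prod_i\frac{\exp\big(-\frac{ua_i^2}{1+2u\nu_i}\big)}{\sqrt{1+2u\nu_i}}
\le\frac{\exp\big(-\frac{u\|a\|^2}{1+2u\nu}\big)}{\sqrt{1+2u\nu}}\le\frac1{\sqrt{1+2uq}},
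\]
where the last step uses $e^{-y}\le(1+2y)^{-1/2}$. The right side equals $\E e^{-uqg^2}$ for $g\sim\cN(0,1)$. Integrating against $u^{-3/4}du/\Gamma(1/4)$ gives $\E\|Y\|^{-1/2}\le q^{-1/4}\E|g|^{-1/2}$. Finally, $\E|g|^{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt\pi<2$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

Theorem~\ref{thm:rec} is trivial for $A=0$. Otherwise we project all vectors onto the range of $A$ and keep the filtration, so we may assume $A\succ0$. In Appendices~\ref{app:key}--\ref{app:upper} we write
\[
B=\ell A,\qquad \Lambda=\log\det(I+B),\qquad G=G_n(A)=\Lambda/\ell,\qquad V=\tr B.
\]
A student is successful exactly when $w^\top Bw\le\ell$.

\subsection{Key lemma}\label{app:key}

Fix $m\ge1$. For $p\in\R$ and $t\ge0$, let
\[
h_{p,t}(w)=\det(I+tB)^{-1/2}\exp\big(-4mp^2\,w^\top(B^{-1}+tI)^{-1}w\big).
\]
For integers $m\le k\le2m$, define
\[
\Omega_k=\{(p,t):0\le t\le1,\ 8m(1-p)^2\le kt\},\qquad
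F_k(w)=\int_{\Omega_k}h_{p,t}(w)\,\frac{dp\,dt}{|p|}.
\]
The regions increase with $k$, and so do the functions $F_k$. Each region lies in $[\frac12,\frac32]\times[0,1]$, so its measure is at most $\log3$.

\begin{lemma}\label{lem:key}
Let $\delta=e^{-\Lambda/2}\log3$. For $m\le k<2m$, $\vartheta\in\R^d$, $\lambda\in\R$ and $Z\sim\cN(0,I)$,
\[
\E F_k\big(\lambda\vartheta+(1-\lambda)Z\big)\le\mathbf 1_{\{\lambda\ne0\}}F_{k+1}(\vartheta)+\delta .
\]
\end{lemma}

\begin{proof}
Up to a factor depending only on $B$, the value $h_{p,t}(w)$ is the density of $\cN(0,B^{-1}+tI)$ at the point $\sqrt{8m}\,pw$. Convolving Gaussians therefore gives
\[
\E h_{p,t}\big(\lambda\vartheta+(1-\lambda)Z\big)=h_{p',t'}(\vartheta),\qquad p'=\lambda p,\quad t'=t+8mp^2(1-\lambda)^2 .
\]
Let $(p,t)\in\Omega_k$. Since $1-p'=(1-p)+p(1-\lambda)$, Cauchy--Schwarz gives
\[
8m(1-p')^2\le(k+1)\Big(\frac{8m(1-p)^2}{k}+8mp^2(1-\lambda)^2\Big)\le(k+1)t'.
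\]
Hence either $t'>1$ or $(p',t')\in\Omega_{k+1}$. We split the integral over $\Omega_k$ accordingly.

Where $t'>1$, we have $h_{p',t'}\le e^{-\Lambda/2}$. This part contributes at most $\delta$.

If $\lambda=0$, the other part is empty, because $p'=0$ does not occur in $\Omega_{k+1}$. If $\lambda\ne0$, the map $(p,t)\mapsto(p',t')$ is injective with Jacobian $\lambda$, so $dp'\,dt'/|p'|=dp\,dt/|p|$. After this change of variables, the other part is an integral of $h_{p',t'}(\vartheta)$ over a subset of $\Omega_{k+1}$. It is therefore at most $F_{k+1}(\vartheta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rec}(a)}\label{app:lower}

Let $P$ be the probability of a success within $m$ generations. Let $\mathcal W_j$ be the list of all students in the first $j$ generations.

\emph{Step 1: the determinant.} For $0\le j\le m$, put
\[
W_j=\delta+\sum_{w\in\mathcal W_j}F_{2m-j}(w).
\]
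The constant $\delta$ and the students in $\mathcal W_{j-1}$ together contribute at most $W_{j-1}$. By Lemma~\ref{lem:key}, each new student contributes at most $W_{j-1}$ in conditional expectation. Thus $\E W_m\le(1+n)^m\delta\le e^{m\ell}\delta$.

Suppose that $w$ is successful. Consider the pairs $(p,t)$ with
\[
0\le t\le\frac1{1+V},\qquad 1-\sqrt{t/8}\le p\le1 .
\]
They lie in $\Omega_m$, have $1/|p|\ge1$, and cover an area $(1+V)^{-3/2}/(3\sqrt2)$. For each of them, $\det(I+tB)\le e^{tV}\le e$ and $(B^{-1}+tI)^{-1}\preceq B$, so $h_{p,t}(w)\ge e^{-1/2-4m\ell}$. A success therefore forces
\[
W_m\ge\frac{e^{-4m\ell}}{3\sqrt{2e}\,(1+V)^{3/2}} .
\]
Markov's inequality and $3\sqrt{2e}\log3<8$ yield
\begin{equation}\label{eq:P1}
P\le8\,e^{5m\ell}(1+V)^{3/2}e^{-\Lambda/2}.
\end{equation}

\emph{Step 2: the trace.} A second potential removes the factor $(1+V)^{3/2}$. Let $U(w)=(w^\top Bw)^{-1/4}$. Apply Lemma~\ref{lem:ball} to $B^{1/2}w$, and then use \eqref{eq:harm}, which holds for all real $\lambda$. A student of generation $j$ satisfies
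\[
\E[U(w)\mid\cF_{j-1}]\le2\big(\lambda^2\vartheta^\top B\vartheta+(1-\lambda)^2V\big)^{-1/4}\le2\big(U(\vartheta)+V^{-1/4}\big).
\]
For $\lambda=0$ the term $U(\vartheta)$ can be omitted. Hence $W'_j=V^{-1/4}+\sum_{w\in\mathcal W_j}U(w)$ satisfies $\E W'_m\le(1+2n)^mV^{-1/4}$.

A success forces $W_m'\ge\ell^{-1/4}$, so $P^4V\le\ell(1+2n)^{4m}$. We have $1+2n\le e^{1.1\ell}$, $\ell\le e^{0.4\ell}$ and $m\ell\ge1$. Therefore
\begin{equation}\label{eq:P2}
P^4(1+V)\le1+e^{4.8m\ell}\le e^{5m\ell}.
\end{equation}

\emph{Step 3: combining the bounds.} Multiply \eqref{eq:P1} by $P^6$, and use \eqref{eq:P2} raised to the power $3/2$:
\[
P^7\le8\,e^{12.5m\ell-\Lambda/2}\le e^{15m\ell-\Lambda/2}.
\]
Since $\Lambda=\ell G$, this is the claim.\qed

\subsection{Proof of Theorem~\ref{thm:rec}(b)}\label{app:upper}

We begin with one search step, a version of the usual progress estimate for evolution strategies (compare \cite{akimoto}).

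\begin{lemma}\label{lem:step}
Let $u\in\R^r$ with $1\le r\le D$ and $\|u\|\le\rho$. Let $\beta=\rho/(3D)$ and $Z\sim\cN(0,I_r)$. With probability at least $1/16$,
\[
\|u+\beta Z\|^2\le\rho^2\Big(1-\frac1{3D}\Big).
\]
\end{lemma}

\begin{proof}
Write $u=\|u\|e$ with $e$ a unit vector, and $Z=ge+Z_\perp$ with $Z_\perp\perp e$. The events $-2\le g\le-1$ and $\|Z_\perp\|^2\le2D$ are independent. Their probabilities are at least $1/8$ and $1/2$, the latter by Markov's inequality.

When both occur, $\|u\|+\beta g$ lies in $[-2\beta,\rho-\beta]$. Since $2\beta\le\rho-\beta$,
\[
\|u+\beta Z\|^2\le(\rho-\beta)^2+2D\beta^2\le\rho^2-2\rho\beta+3D\beta^2=\rho^2\Big(1-\frac1{3D}\Big).\qedhere
\]
\end{proof}

Choose coordinates in which $B=\operatorname{diag}(b_i)$. For $j\ge0$, define
\[
\cI_j=\{i:b_i>2^j\},\qquad D_j=\sum_i\min(1,2^{-j}b_i).
\]
From the definitions and \eqref{eq:dyadic},
\begin{equation}\label{eq:D}
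|\cI_j|\le D_j,\qquad\sum_{i\notin\cI_j}b_i\le2^jD_j,\qquad D_{j+1}\ge\frac{D_j}2,\qquad\sum_{j\ge0}D_j\le4\Lambda .
\end{equation}
Put $k=\lceil256G\rceil$ and $\rho_j^2=8D_j/(k2^j)$, so that $\rho_{j+1}\ge\rho_j/2$. We write $u_{\cI}$ for the restriction of $u$ to the coordinates in $\cI$.

\emph{Step 1: averaging.} Train a chain of $k$ students, with $\lambda=1-1/j$ in generation $j$. The last one, $u$, has law $\cN(0,I/k)$. The event $\mathcal E=\{\|u_{\cI_0}\|\le\rho_0\}$ has probability at least $7/8$ by Markov's inequality. We condition on it from now on.

\emph{Step 2: an auxiliary walk.} Starting from $u$, we define a Markov chain with one stage for each $j=0,1,\dots$ such that $\cI_j\ne\emptyset$. For these indices $D_j\ge1$. Stage $j$ has $\lceil5D_j\rceil\le6D_j$ steps. At its step $s=0,1,\dots$, put
\[
\rho=\rho_j\Big(1-\frac1{3D_j}\Big)^{s/2},\qquad\beta=\frac{\rho}{3D_j}.
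\]
The walk moves from $u$ to $u+\beta Z$, where $Z$ is a standard Gaussian conditioned on
\[
\|(u+\beta Z)_{\cI_j}\|^2\le\rho^2\Big(1-\frac1{3D_j}\Big).
\]

The invariant $\|u_{\cI_j}\|\le\rho$ holds at every step. Within a stage this is by construction. At the end of stage $j$ we have $\|u_{\cI_j}\|^2\le e^{-5/3}\rho_j^2\le\rho_j^2/4\le\rho_{j+1}^2$, and $\cI_{j+1}\subseteq\cI_j$. By Lemma~\ref{lem:step}, every conditioning event thus has probability at least $1/16$.

The walk has at most $24\Lambda$ steps, and all the lengths $\beta$ are deterministic. Summing a geometric series shows that $\sum\beta^2\le\rho_j^2/(3D_j)$ over stage $j$.

\emph{Step 3: the final error.} Say that coordinate $i$ is \emph{released} at the start if $i\notin\cI_0$, and at the end of stage $j$ if $i\in\cI_j\setminus\cI_{j+1}$. Every coordinate is released by the end of the walk. After its release it takes no part in the conditioning. Its later increments are then centered with variance $\beta^2$, given the past. Consequently, the final value of $\E[u^\top Bu]$ is the sum of the following contributions.
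\begin{itemize}
\item The coordinates released at the start are independent of $\mathcal E$. At that time they contribute $\sum_{i\notin\cI_0}b_i/k\le D_0/k$.
\item The coordinates released after stage $j$ have $b_i\le2^{j+1}$. At that time they contribute at most $2^{j+1}\rho_j^2/4=4D_j/k$.
\item The noise that stage $j$ adds to released coordinates contributes at most $2^jD_j\cdot\rho_j^2/(3D_j)=8D_j/(3k)$.
\end{itemize}
By \eqref{eq:D}, the total is at most $8\sum_jD_j/k\le32\Lambda/k\le\ell/8$. The endpoint therefore satisfies $u^\top Bu\le\ell$ with probability at least $7/8$.

\emph{Step 4: simulating the walk by distillation.} Let $q=1+\lfloor\log_{16}n\rfloor$, so that $16^q\le16n$ and $q\ge\ell/4$. Divide the walk into at most $1+96G$ blocks of at most $q$ steps each.

Fix a block and its starting point $u$, and let $\bar\beta^2$ be the sum of its squared step lengths. The joint law of its noises has density at most $16^q$ with respect to independent standard Gaussians. The step lengths are deterministic, so the block's displacement divided by $\bar\beta$ has a density $\phi_u\le16n$ with respect to $\cN(0,I)$.

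The strategy maintains a student of the form $\chi u$ with $\chi\in(0,1]$, starting from $\chi=1$. To simulate a block, it trains $n$ independent students with this teacher and with weight $\lambda=1/(1+\chi\bar\beta)$. Each of them equals
\[
\lambda\chi u+(1-\lambda)Z=\lambda\chi\,(u+\bar\beta Z).
\]
Each student is accepted independently with probability $\phi_u(Z)/(16n)$. If none is accepted, the generation is repeated. Otherwise the first accepted student is kept, and $(\chi,u)$ becomes $(\lambda\chi,u+\bar\beta Z)$.

The accepted $Z$ has density $\phi_u$, so the points $u$ have exactly the law of the walk at the ends of blocks. Since $\chi\le1$, the final student is successful whenever $u^\top Bu\le\ell$.

A generation contains an accepted student with probability $1-(1-\frac1{16n})^n\ge\frac1{17}$. By Markov's inequality, all blocks finish within $136(1+96G)$ generations with probability at least $7/8$. The three failure probabilities sum to at most $3/8$, and $k+136(1+96G)\le14000(1+G)$.\qed

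\subsection{Linearization of a single run}

Call a run \emph{$R$-local} if $\|\vartheta\|\le R$ and its starting point either is $\xinit$ or has rescaled error of norm at most $R$.

\begin{lemma}\label{lem:lin}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, let $C$ solve \eqref{eq:lyap}, and put $T=\lceil\frac2{\gamma\mu}\log\frac1\gamma\rceil$. To each run of length at least $2T$ one can attach $Z\sim\cN(0,I)$, determined by its last $T$ samples and independent auxiliary randomness, with the following property. For every $R$, uniformly over $R$-local runs,
\[
\E\|w-\lambda\vartheta-(1-\lambda)C^{1/2}Z\|\to0\qquad\text{as }\gamma\to0 .
\]
\end{lemma}

\begin{proof}
Take $x^*=0$ and $f^*=0$, and write $\zeta_\xi=\nabla f_\xi(0)$. Constants in $\cO(\cdot)$ depend only on the problem, $\xinit$ and $R$.

\emph{Step 1: second moments.} Assumptions~\ref{as:1} and~\ref{as:2} give $f(x)\le\langle\nabla f(x),x\rangle\le\sqrt{2\cL f(x)}\,\|x\|$. Hence $f(x)\le2\cL\|x\|^2$, and
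\begin{equation}\label{eq:lip}
\|\nabla f(x)\|^2\le\E\|\nabla f_\xi(x)-\zeta_\xi\|^2\le4\cL^2\|x\|^2 .
\end{equation}
The direction in \eqref{eq:kd} is $(\nabla f_\xi(x)-\zeta_\xi)-\lambda(\nabla f_\xi(\theta)-\zeta_\xi)+(1-\lambda)\zeta_\xi$. Using Assumption~\ref{as:1} and \eqref{eq:lip}, we get
\begin{align*}
\E[\|x^{t+1}\|^2\mid x^t]\le{}&(1-\gamma\mu)\|x^t\|^2+4\gamma\cL\|x^t\|\|\theta\|\\
&+3\gamma^2\big(4\cL^2\|x^t\|^2+4\cL^2\|\theta\|^2+\sigma_*^2\big).
\end{align*}
Now $4\cL\|x\|\|\theta\|\le\frac\mu4\|x\|^2+\frac{16\cL^2}\mu\|\theta\|^2$ and $\|\theta\|^2\le\gamma R^2$. For $\gamma\le\mu/(48\cL^2)$, the right side is thus at most $(1-\gamma\mu/2)\|x^t\|^2+\cO(\gamma^2)$. Since $(1-\gamma\mu/2)^T\le\gamma$, we obtain
\begin{equation}\label{eq:mom}
\E\|x^t\|^2=\cO(\gamma)\qquad\text{for all }t\ge T .
\end{equation}

\emph{Step 2: expansion.} Write
\[
\nabla f_\xi(x)=\zeta_\xi+Hx+r(x)+\eta_\xi(x),\qquad r(x)=\nabla f(x)-Hx .
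\]
Then $\E\eta_\xi(x)=0$ and $\E\|\eta_\xi(x)\|^2\le4\cL^2\|x\|^2$. By Assumption~\ref{as:3} and \eqref{eq:lip}, for each $a>0$ there is $K_a$ such that $\|r(x)\|\le a\|x\|+K_a\|x\|^2$ for all $x$. The vector $u^t=w^t-\lambda\vartheta$ satisfies
\[
u^{t+1}=(I-\gamma H)u^t-\sqrt\gamma\Big[(1-\lambda)\zeta_{\xi_t}+\big(r(x^t)-\lambda r(\theta)\big)+\big(\eta_{\xi_t}(x^t)-\lambda\eta_{\xi_t}(\theta)\big)\Big].
\]
Unroll the last $T$ steps of the run, during which \eqref{eq:mom} applies. For small $\gamma$ we have $\|I-\gamma H\|\le1-\gamma\mu$, which gives three estimates.
\begin{itemize}
\item The initial term has expected norm $\cO((1-\gamma\mu)^T)=o(1)$.
\item The terms in $r$ have total expected norm $\frac{\sqrt\gamma}{\gamma\mu}\cO(a\sqrt\gamma+K_a\gamma)=\cO(a+K_a\sqrt\gamma)$. This is $o(1)$, because $a$ is arbitrary.
\item The terms in $\eta$ are martingale differences. Their sum has second moment $\frac{\gamma}{\gamma\mu}\cO(\gamma)=o(1)$.
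\end{itemize}
Therefore $\E\|w-\lambda\vartheta-(1-\lambda)Y_\gamma\|=o(1)$ uniformly, where
\[
Y_\gamma=-\sqrt\gamma\sum_{s=0}^{T-1}(I-\gamma H)^s\zeta_{(s)}
\]
and $\zeta_{(0)},\dots,\zeta_{(T-1)}$ correspond to the last $T$ samples in reverse order.

\emph{Step 3: the Gaussian limit.} The law of $Y_\gamma$ is the same for all runs. In an eigenbasis of $H$, its covariance converges entrywise to $\Sigma_{ij}/(h_i+h_j)=C_{ij}$. The Lindeberg sum at level $a>0$ is at most $\mu^{-1}\E[\|\zeta_\xi\|^2\mathbf 1\{\|\zeta_\xi\|>a/\sqrt\gamma\}]$, which tends to zero. So $Y_\gamma$ converges in law to $\cN(0,C)$.

Its second moments are bounded, so it also converges in the Wasserstein-1 distance. Sampling from an optimal coupling conditionally on $Y_\gamma$ gives $Z\sim\cN(0,I)$ with $\E\|Y_\gamma-C^{1/2}Z\|\to0$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:lr} and~\ref{thm:gen}}\label{app:transfer}

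We treat both theorems together. ``In the limit'' means $\tau\to\infty$ for Theorem~\ref{thm:lr} and $\gamma\to0$ for Theorem~\ref{thm:gen}. In both cases $C$, $\gamma/\epsilon$ and $A=S/\epsilon$ stay fixed, and $S$ is given by \eqref{eq:S}.

\emph{Step 1: coupling.} Fix a number $m$ of generations and any strategy. Attach to each run the vector $Z$ from Proposition~\ref{prop:lr} or Lemma~\ref{lem:lin}. It is standard Gaussian given the earlier generations. To each student $w$, attach a \emph{shadow}
\[
\bar w=\lambda\bar\vartheta+(1-\lambda)Z,
\]
where $\bar\vartheta$ is the shadow of its teacher. The shadows follow \eqref{eq:rec}. We claim that, far enough in the limit and uniformly over strategies, with probability at least $0.99$ every student satisfies
\begin{equation}\label{eq:close}
\Big|\frac{f(x)-f^*}{\epsilon}-\bar w^\top A\bar w\Big|\le\frac12 .
\end{equation}

Choose $R$ so that all $mn$ vectors $C^{1/2}Z$ have norm at most $R-1$, except with probability $0.005$. Each shadow is a convex combination of the vectors $Z$, so then $\|C^{1/2}\bar w\|\le R-1$ as well. Choose $a\in(0,1]$ so that the function $w\mapsto\frac\gamma{2\epsilon}w^\top Hw$ changes by at most $1/4$ between points at distance at most $a$ in the ball of radius $R$.

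Call a run \emph{bad} if it is $R$-local and $\|w-\lambda\vartheta-(1-\lambda)C^{1/2}Z\|>a/m$. Apply Proposition~\ref{prop:lr} or Lemma~\ref{lem:lin} conditionally on the earlier generations, followed by Markov's inequality and a union bound. Far enough in the limit, the probability that some run is bad is at most $0.005$.

Outside these two exceptional events, induction on $j$ shows that every run of generation $j$ is $R$-local and that its student satisfies $\|w-C^{1/2}\bar w\|\le ja/m$. Finally, uniformly on $\|w\|\le R$,
\[
\frac{f(x^*+\sqrt\gamma w)-f^*}{\epsilon}=\frac{\gamma}{2\epsilon}w^\top Hw+o(1).
\]
This is exact for \eqref{eq:lr}, and follows from Assumption~\ref{as:3} otherwise. The claim follows.

\emph{Step 2: the lower bound.} Let $1\le m<G_n(A)/80$. By \eqref{eq:double}, $G_n(A/2)>40m$. Under \eqref{eq:close}, a student with excess loss at most $\epsilon$ has $\bar w^\top(A/2)\bar w\le1$. Theorem~\ref{thm:rec}(a), applied to $A/2$, bounds the probability of such a shadow by $e^{-10m\ell/14}<0.49$. Every strategy thus succeeds with probability less than $1/2$.

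\emph{Step 3: the upper bound.} A strategy knows all past randomness, so it knows the shadows of the completed runs. Let it use independent runs of length $\tau$ from $\xinit$, and choose teachers and weights by applying Theorem~\ref{thm:rec}(b) to the shadows with matrix $2A$. By \eqref{eq:double}, with probability at least $5/8$ some shadow has $\bar w^\top A\bar w\le1/2$ within $28000(1+G_n(A))$ generations. Under \eqref{eq:close}, the corresponding student has excess loss at most $\epsilon$. The success probability is at least $5/8-0.01>1/2$.\qed

\medskip
In Theorem~\ref{thm:lr}, the coupling error decays like $(1-\gamma\mu)^{\tau/2}$, while $m$, $R$ and $1/a$ can be taken polynomial in $n$ and the problem parameters. A training length of $(\gamma\mu)^{-1}$ times a logarithmic factor therefore suffices.

\section{Limitations}

\begin{itemize}
\item The strategy in the upper bound uses $x^*$ and the noise covariance. It shows that the lower bound cannot be improved, and it is not proposed as a practical algorithm. The absolute constants are not optimized.
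\item The step size is constant, and runs are long enough to forget their starting points. Theorem~\ref{thm:gen} does not quantify how small $\gamma$ must be.
\item Each teacher is a single earlier student. Averages of students or of iterates are not covered, and some restriction of this kind is necessary. The convex hull of $2d$ independent standard Gaussians in $\R^d$ contains the origin with probability $1/2$ \cite{wendel}, so someone who knows $x^*$ could build a perfect teacher from $2d$ students.
\item The results concern the iteration \eqref{eq:kd}. For nonlinear networks, this iteration only approximates SGD on the distillation loss \cite{spa}.
\end{itemize}

\end{document}
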